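# A Necessary and Sufficient Condition on Soft Interventions for General Causal Representation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which collections of soft interventions identify a causal representation when the latent mechanisms and the transformation are both nonparametric. An environment may change any set of nodes, and a mechanism may be used once or shared among environments. For **identifiability**, a design works for generic mechanisms on every graph if and only if it satisfies a Hall-type rank inequality, which we call *expansion*. Under expansion, the data determine the unknown design, the exact graph, and each variable up to mixing with its surrounding parents. Further soft interventions cannot improve this guarantee. Without expansion, identifiability fails on some graph even when that graph and the design are given. For **achievability**, a population-level algorithm finds sinks from log-likelihood ratios and finds parents from conditional distributions.

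## 1 INTRODUCTION

Let $Z=(Z_1,\dots,Z_n)$ be latent variables whose causal relations form a directed acyclic graph (DAG) $\mathcal G$. Suppose that we observe only

$$X=g(Z), \tag{1}$$

where $g$ is an unknown diffeomorphism onto its image. Causal representation learning (CRL) seeks $\mathcal G$ and $Z$ from the laws of $X$ in several environments.

Varıcı et al. (2024a) proved that two hard single-node interventions per node suffice without parametric assumptions. They asked whether fewer interventions, or multi-target ones, could suffice. Behind both questions is a more general one: *which collections of interventions determine the representation?* It has two parts.

- **Identifiability:** find a condition on the interventions that is both necessary and sufficient.
- **Achievability:** recover the model under that condition without being told the targets.

We answer both for soft interventions and generic mechanisms. Let $V_i$ be the space of real functions of the environment that depend only on which mechanism node $i$ uses. The condition is

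$$\dim\Big(V_k+\sum_{j\in S}V_j\Big)\ \ge\ \dim V_k+|S|\qquad\text{for every node }k\text{ and every set }S\not\ni k. \tag{2}$$

Informally, comparisons between environments that agree at node $k$ must vary any $s$ other nodes in at least $s$ independent ways. The contributions are as follows.

- Under (2), we recover the design, the exact DAG, and the variables up to the ambiguity inherent in soft interventions. For example, one soft intervention per node suffices.
- When (2) fails, we exhibit a DAG on which generic models are not identifiable. No other choice of a residual class of mechanisms repairs this.
- We prove that our regularity conditions hold on a residual set, and with probability one under a random model of the mechanisms.

**Table 1.** Comparison with prior results. Each has its own regularity assumptions.

| Work | Transform | Latent model | Interventions | Recovery |
|---|---|---|---|---|
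| Varıcı et al. (2024a) | General | General | Two hard single-node per node | Perfect |
| Jin and Syrgkanis (2023) | General | General | Soft single-node, in known groups | DAG, up to surrounding |
| Varıcı et al. (2024b) | Linear | General | Soft multi-node, full rank | Up to ancestors |
| Zhang et al. (2024) | General | General | Multi-node, second-order variability | Moral graph |
| Ng et al. (2025) | General | Additive Gaussian or heteroscedastic noise | Multi-node, third-order variability | DAG, up to surrounding |
| **This paper** | General | Generic nonparametric | Any soft design, **if and only if (2)** | Design, DAG, up to surrounding |

### 1.1 Background

One environment cannot determine a nonlinear representation, because its distribution has many measure-preserving automorphisms (Hyvärinen and Pajunen, 1999). Several environments help because the Jacobian of $g$ cancels from their likelihood ratios. This cancellation underlies time-contrastive learning (Hyvärinen and Morioka, 2016) and score-based CRL (Varıcı et al., 2023, 2024a).

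For observed causal variables, the choice of experiments is governed by separating systems (Hyttinen et al., 2013). The case $|S|=1$ of (2) is such a condition: for each ordered pair $(j,k)$, some two environments agree at $k$ and differ at $j$. The inequalities for larger $S$ are the additional cost of an unknown nonlinear transformation.

### 1.2 Related Work

Von Kügelgen et al. (2023) prove nonparametric identifiability from two coupled hard interventions per node, and from one generic hard intervention per node when $n=2$. Varıcı et al. (2024a) remove the coupling. Their theorem needs no genericity, so ours does not subsume it. Liang et al. (2023) recover the variables when the graph and the targets are known.

The closest results on soft interventions are those in Table 1. The surrounding ambiguity was introduced by Varıcı et al. (2023). Jin and Syrgkanis (2023) proved it unavoidable and attained it with grouped single-node interventions. Varıcı et al. (2024b) allow unknown multi-node targets, with one interventional mechanism per node and a linear $g$. Zhang et al. (2024) and Ng et al. (2025) allow general environments and general $g$. The former recover an undirected graph, and the latter restrict the mechanisms. These works give sufficient conditions, whereas we characterize the designs that work.

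Logarithmically many environments suffice in some linear models (Lee et al., 2026), and when the same units are observed before and after intervention (Cao et al., 2026). Our data are unpaired and our model is nonparametric.

We borrow several ideas. Recursive sink removal appears in Rolland et al. (2022), Ng et al. (2025), and Cao et al. (2026). Montagna (2025) uses critical points of log-likelihood ratios for causal discovery. The law of a likelihood ratio is the classical invariant of a statistical experiment (Blackwell, 1953). Finally, (2) is the transversal condition of Rado (1942), imposed modulo each $V_k$.

## 2 PROBLEM SETTING

**Notations.** We write $[n]=\{1,\dots,n\}$, $z_S=(z_i)_{i\in S}$, and $z_{-j}=z_{[n]\setminus\{j\}}$. Parents and children are $\mathrm{Pa}(i)$ and $\mathrm{Ch}(i)$, and an overline adds $i$ to a set. A set of nodes is *ancestral* if it contains the parents of its members. Smooth means $C^\infty$, and all diffeomorphisms are smooth. A map $\psi$ is *triangular* if each $\psi_i$ depends only on $z_{[i]}$.

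**Latent causal structure.** Let $n\ge2$. A *mechanism* of node $i$ is a smooth positive function $p(t\mid u)$ on $\mathbb R\times\mathbb R^{\mathrm{Pa}(i)}$ that integrates to one in $t$ for every $u$. It is *hard* if it does not depend on $u$. The transformation $g$ is a diffeomorphism from $\mathbb R^n$ onto a submanifold $\mathcal X\subseteq\mathbb R^d$. An *encoder* is a diffeomorphism $h:\mathcal X\to\mathbb R^n$.

**Interventional environments.** Let $\mathcal E$ be a finite set of environments. A *design* consists of surjections $a_i:\mathcal E\to\{0,\dots,m_i\}$. Node $i$ has mechanisms $p_{i,0},\dots,p_{i,m_i}$, and the latent density in environment $e$ is

$$p^e(z)=\prod_{i=1}^n p_{i,a_i(e)}(z_i\mid z_{\mathrm{Pa}(i)}). \tag{3}$$

Designs that differ only in the numbering of mechanisms are regarded as the same. No environment needs to be designated as observational. Let $V_i\subseteq\mathbb R^{\mathcal E}$ be the span of the indicators of the sets $\{e:a_i(e)=b\}$. It contains the constants.

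**Definition 1 (Expanding design).** A design is *expanding* if it satisfies (2). It is *strictly expanding* if the inequality is strict whenever $S\neq\emptyset$.

In an expanding design, $V_j\not\subseteq V_k$ for $j\ne k$. In particular, every $m_i\ge1$.

**Contrasts.** A *contrast* is a vector $c\in\mathbb Q^{\mathcal E}$ whose entries sum to zero. Let $C_i$ be the space of contrasts orthogonal to $V_i$. It is spanned by the differences between environments that agree at $i$. Node $i$ is *active* in $c$ if $c\notin C_i$.

For an ancestral set $A$, the marginal density $p_A^e$ is the product of the factors in (3) with $i\in A$. Define

$$L_c^A=\sum_e c_e\log p_A^e=\sum_{i\in A}f_{i,c},\qquad f_{i,c}=\sum_b\gamma_{i,b}\log p_{i,b},\qquad \gamma_{i,b}=\sum_{e:\,a_i(e)=b}c_e. \tag{4}$$

The coefficients $\gamma_{i,b}$ sum to zero over $b$, and they all vanish exactly when $i$ is inactive. We omit $A$ when $A=[n]$. Since Jacobians cancel, $L_c\circ g^{-1}$ is the same contrast of the log-densities of $X$, so it is observable.

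For any function $F$, put

$$\Delta_jF(z,t')=F(z)-F(z_{-j},t'),$$

where $t'$ replaces $z_j$. The *active variables* of $L_c^A$ are the $z_l$ with $l\in\overline{\mathrm{Pa}}(i)$ for some active $i\in A$. Those of $\Delta_jL_c^A$ are the $z_l$ with $l\in\overline{\mathrm{Pa}}(i)$ for some active $i\in\overline{\mathrm{Ch}}(j)\cap A$, together with $t'$ if such an $i$ exists. Each function depends only on its active variables.

**Definition 2 (Regularity).** A family of mechanisms is *regular* if the following hold.

- **(R1) Rank.** For every ancestral $A$ and every sink $k$ of the graph induced on $A$, the gradients $\{\nabla L_c^A:c\in C_k\}$ span a space of dimension $|A|-1$ at a dense set of points.
- **(R2) Parent sensitivity.** Let $\Lambda_i(u)$ be the law of $\big(p_{i,b}(T\mid u)/p_{i,0}(T\mid u)\big)_{b\ge1}$ for $T\sim p_{i,0}(\cdot\mid u)$. For every $i$, the map $\Lambda_i$ is locally injective at a dense set of points.
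- **(R3) Peaks.** For every ancestral $A$, node $j\in A$, and contrast $c$, each of $L_c^A$ and $\Delta_jL_c^A$ has a strict local maximum as a function of its active variables, if it has any.

**Generic mechanisms.** We give mechanisms the topology of uniform convergence of all derivatives on compact sets. The resulting space is Polish (Appendix C.4). A set is *residual* if it contains a countable intersection of dense open sets.

We also use a random model. Call a mechanism *tame* if $\sup_{u\in K}|\partial_u^\alpha p(t\mid u)|$ is integrable in $t$ for every compact $K$ and every multi-index $\alpha$. Gaussian mechanisms with smooth means and variances are tame. Given tame base mechanisms $p^\circ_{i,b}$, keep $p_{i,0}=p^\circ_{i,0}$, and for $b\ge1$ set

$$p_{i,b}=p^\circ_{i,b}\,(1+w_{i,b}-\bar w_{i,b}),\qquad \bar w_{i,b}(u)=\int w_{i,b}(t,u)\,p^\circ_{i,b}(t\mid u)\,dt. \tag{5}$$

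With $N=1+|\mathrm{Pa}(i)|$, the $w_{i,b}$ are independent copies of the random field

$$w=\varepsilon\sum_{m\in\mathbb Z^N}\sum_{s\ge1}\xi_{m,s}\,\zeta_s(\cdot-m).$$

Here $\varepsilon\in(0,1]$ is arbitrary, and the $\xi_{m,s}$ are independent and uniform on $[-1,1]$. The $\zeta_s\in C_c^\infty((-1,1)^N)$ are fixed functions whose span is $C^1$-dense in that space, with $\|\zeta_s\|_{C^s}\le2^{-s-N-2}$. We take $\zeta_1$ to have a nondegenerate maximum at the origin. Then $|w|\le\varepsilon/4$, all derivatives of $w$ are bounded, and (5) defines a mechanism.

**Statement of the objective.** A *model* $\mathcal M$ consists of a DAG, a design, mechanisms, and a transformation. Models $\mathcal M$ and $\hat{\mathcal M}$ are *equivalent* if they have the same $\mathcal X$ and the same law of $X$ in every environment. We then write

$$\psi=\hat g^{-1}\circ g,\qquad \phi=\psi^{-1},\qquad y=\psi(z).$$

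The *surrounding parents* of node $i$ are

$$\mathrm{Sur}(i)=\{j\in\mathrm{Pa}(i):\mathrm{Ch}(i)\subseteq\mathrm{Ch}(j)\}.$$

Two equivalent models *agree up to surrounding* if, after relabeling nodes, $\hat{\mathcal G}=\mathcal G$ and each $\psi_i$ depends only on $z_{\overline{\mathrm{Sur}}(i)}$. This is the best possible guarantee for soft interventions (Jin and Syrgkanis, 2023; see Lemma 3).

**Definition 3 (Identifying design).** A design is *identifying* if one can choose, for every DAG, a residual set of mechanism families such that any two equivalent models with this design and with mechanisms in these sets agree up to surrounding.

The definition ranges over all DAGs because the graph is unknown when the experiments are chosen.

## 3 IDENTIFIABILITY AND ACHIEVABILITY RESULTS

**Theorem 1 (Characterization).** *A design is identifying if and only if it is expanding.*

Sufficiency follows from Theorems 2 and 3, and necessity from Theorem 4.

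**Theorem 2 (Expanding designs).** *Let $\mathcal M$ be a regular model with an expanding design.*

1. *Identifiability with an unknown design: every equivalent regular model with any expanding design agrees with $\mathcal M$ up to surrounding. After the same relabeling of nodes, the two designs coincide.*
2. *Identifiability against arbitrary mechanisms: every equivalent model with the same design, regular or not, satisfies $\mathcal G\subseteq\hat{\mathcal G}$. If $\hat{\mathcal G}=\mathcal G$, the models agree up to surrounding.*
3. *Achievability: from the laws of $X$ alone, Algorithm 1 returns the design, the DAG, and the variables up to surrounding.*

Some regularity is unavoidable. For example, a linear Gaussian model with shift interventions is equivalent to the edgeless model of its noise variables. The next theorem shows that such models are exceptional.

**Theorem 3 (Genericity).** *Fix a DAG and an expanding design.*

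1. *For every tame base, the random mechanisms (5) satisfy (R1) and (R2) almost surely.*
2. *If every base mechanism equals the standard normal density outside a compact set of $(t,u)$, then (R3) also holds almost surely. Such bases are dense.*
3. *The regular families form a residual set. This remains true when $p_{i,0}$ is held at the standard normal density for any chosen set of nodes.*

**Theorem 4 (Non-expanding designs).** *Suppose that (2) fails for $(k,S)$. Let the edges of $\mathcal G$ be exactly $j\to k$ for $j\in S$.*

1. *Suppose that the functions $p_{k,b}(\cdot\mid u)$, $0\le b\le m_k$, are linearly independent for some $u$. Then some equivalent model with the same graph and design does not agree with the given one up to surrounding. This hypothesis holds on a dense open set, and almost surely under (5).*
2. *Every residual set of mechanism families contains the mechanisms of two such models.*

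Condition (R3) is the most restrictive of the three. It serves only to find the causal order and the design, and it can be dropped in two cases.

**Proposition 1 (No peaks needed).** *Draw the mechanisms by (5) from any tame base. If the design is expanding, then almost surely every equivalent model with the same design and graph agrees with the true model up to surrounding. If the design is strictly expanding, then almost surely the whole conclusion of Theorem 2(2) holds.*

Expansion has a simple form in the usual intervention models.

**Corollary 1 (Special designs).**

1. *With two mechanisms per node, a design is identifying if and only if the vectors $(a_i(e))_{i\in[n]}$, $e\in\mathcal E$, affinely span $\mathbb R^n$.*
2. *Every identifying design has at least $n+1$ environments. Those with exactly $n+1$ are of the form in part 1.*
3. *Suppose that there is an observational environment and that every intervention uses a new mechanism. The design is identifying if and only if, for every $k$, the nodes $j\ne k$ can be matched to distinct environments that target $j$ and do not target $k$.*

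For example, take $n=3$, an observational environment, and targets $\{1,2\}$, $\{2,3\}$, and $\{1,3\}$. This design is identifying if each node receives the same intervention both times. It is not identifying if all six interventions differ. Thus the target sets alone do not decide identifiability.

**Corollary 2 (Perfect recovery).** *Suppose that two models agree up to surrounding and that, in some environment, node $i$ has a hard mechanism in both. Then $\hat Z_i$ is a scalar diffeomorphism of $Z_i$.*

A scalar change of variable makes any hard mechanism standard normal, so Theorem 3(3) covers models with one hard mechanism per node. An expanding design with a known hard mechanism at each node that has surrounding parents therefore gives perfect identifiability, generically.

## 4 SINK-PEELING ALGORITHM

The algorithm counts the variables on which an observable function must depend. For $F:\mathbb R^N\to\mathbb R$, define the *essential dimension* $\operatorname{ed}(F)$ as the least number of coordinates on which $F\circ\tau$ depends, over all diffeomorphisms $\tau$ of $\mathbb R^N$.

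Given an encoder $h$, let $\hat L_c(y)$ be the contrast of the log-densities of $y=h(x)$. Put

$$\mathcal N(h)=\{c:\partial\hat L_c/\partial y_n\equiv0\}.$$

The encoder *passes the sink test* if both conditions below hold.

- **(T1)** The gradients $\{\nabla\hat L_c:c\in\mathcal N(h)\}$ span a space of dimension $n-1$ at a dense set of points.
- **(T2)** The number $\operatorname{ed}(\Delta_n\hat L_c)$ is the same for all contrasts $c\notin\mathcal N(h)$.

Condition (T1) forces the last coordinate direction to be that of a true latent variable. Condition (T2) forces this variable to be a sink. A variable with children occurs in several mechanisms, and different contrasts activate different subsets of them.

**Algorithm 1.**

**Inputs:** The laws of $X$ in all environments.

**Step 1 – Order and design.** Find an encoder $h$ that passes the sink test. Declare two environments to agree at node $n$ when their difference lies in $\mathcal N(h)$. Repeat with the marginal laws of $y_{[n-1]}$, and continue until no coordinate remains. Composing the coordinate changes gives an encoder $h^\circ$.

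**Step 2 – Latent DAG.** For a triangular diffeomorphism $\tau$, put $Y=\tau(h^\circ(X))$. Let $\mathcal G(\tau)$ contain $j\to i$, for $j<i$, when the conditional density of $Y_i$ given $Y_{[i-1]}$ depends on $y_j$ in some environment. Choose $\tau^*$ to minimize the number of edges.

**Step 3 – Latent estimates.** Return the design, $\hat{\mathcal G}=\mathcal G(\tau^*)$, and $\hat Z=\tau^*(h^\circ(X))$.

**Remark 1.** As in the nonparametric achievability result of Varıcı et al. (2024a), we assume exact distributions and an oracle for the searches over functions. We make no claim about running time or sample size.

## 5 PROPERTIES OF THE ALGORITHM

The lemmas in this section are proved in Appendix A.

### 5.1 Properties of Contrasts

**Lemma 1 (Essential dimension).** *If $F$ depends only on the coordinates in $J$ and has a strict local maximum as a function of them, then $\operatorname{ed}(F)=|J|$.*

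Under (R3), the essential dimensions of $L_c$ and $\Delta_jL_c$ therefore equal their numbers of active variables.

### 5.2 Analysis of Algorithm Steps

Say that an encoder *drops node $j$* if $y_{[n-1]}$ is a diffeomorphic function of $z_{-j}$.

**Lemma 2 (Sink test).** *In a regular model with an expanding design, an encoder passes the sink test if and only if it drops a sink $j$. In that case $\mathcal N(h)=C_j$.*

Step 1 thus reduces the ambiguity to a triangular map. Such a map preserves the laws $\Lambda_i$, and these laws determine the parents.

**Lemma 3 (Parents).** *Let two equivalent models have the same design and the common topological order $1,\dots,n$. Suppose that $\psi$ is triangular and that $\mathcal M$ satisfies (R2). Then $\mathcal G\subseteq\hat{\mathcal G}$, and if equality holds, the models agree up to surrounding.*

*Conversely, for any model, every diffeomorphism $\psi$ whose $i$-th coordinate depends only on $z_{\overline{\mathrm{Sur}}(i)}$ produces an equivalent model with the same graph and design.*

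## 6 CONCLUSION

Expansion decides exactly which soft intervention designs identify generic nonparametric causal representations on all graphs. The learner does not need to know the design, and the resulting guarantee is the best that soft interventions allow.

Three questions remain. A non-expanding design may still work for a particular graph, and a graph-specific characterization is open. Necessity is proved for soft interventions, and designs with hard mechanisms may obey a weaker condition. Finally, the peaks in (R3) may lie in regions of small probability, so finite-sample guarantees will need quantitative assumptions.

---

## A Proofs of the Lemmas

We use the following fact repeatedly.

**Fact A.** *Let $\psi$ be a diffeomorphism of $\mathbb R^n$ with $\partial_j\psi_l\equiv0$ for all $l\ne k$. Then $\psi_{-k}$ is a diffeomorphic function of $z_{-j}$, and each map $z_j\mapsto\psi_k(z)$ is a diffeomorphism of $\mathbb R$.*

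*Proof.* The Jacobian sends the $j$-th axis onto the $k$-th, so its inverse sends the $k$-th axis onto the $j$-th. Hence $(\psi^{-1})_{-j}$ depends only on $y_{-k}$. The two induced maps of $\mathbb R^{n-1}$ are smooth and mutually inverse. So are the induced maps between corresponding lines. ∎

### A.1 Proof of Lemma 1

Clearly $\operatorname{ed}(F)\le|J|$. Let $z^0\in\mathbb R^N$ be a point whose $J$-coordinates give the strict local maximum. Near $z^0$, the level set $\{F=F(z^0)\}$ lies in $\{z_J=z_J^0\}$, which has dimension $N-|J|$. If $F\circ\tau$ depends on $r$ coordinates, this level set contains a submanifold of dimension $N-r$ through $z^0$. Thus $r\ge|J|$. ∎

We record a consequence.

**Fact B.** *Assume (R3). Let $\mathcal N$ be a linear space of contrasts with $\operatorname{ed}(L_c)<n$ for all $c\in\mathcal N$. Then there is a node $j$ such that $\mathcal N\subseteq C_i$ for every $i\in\overline{\mathrm{Ch}}(j)$.*

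*Proof.* By Lemma 1, for each $c\in\mathcal N$ some $z_j$ is not an active variable of $L_c$. Hence $\mathcal N$ is covered by the $n$ subspaces $\bigcap_{i\in\overline{\mathrm{Ch}}(j)}C_i$. A vector space over $\mathbb Q$ is not a finite union of proper subspaces. ∎

### A.2 Proof of Lemma 2

Write $\psi=h\circ g$, so that $L_c=\hat L_c\circ\psi$. Suppose that $h$ drops some node $j$. By Fact A, the map

$$(z,t')\mapsto\big(\psi(z),\psi_n(z_{-j},t')\big)$$

is a diffeomorphism of $\mathbb R^{n+1}$. It pulls $\Delta_n\hat L_c$ back to $\Delta_jL_c$. Let $B(c)$ be the set of active nodes in $\overline{\mathrm{Ch}}(j)$. By (R3) and Lemma 1, $c\in\mathcal N(h)$ exactly when $B(c)$ is empty, and otherwise

$$\operatorname{ed}(\Delta_n\hat L_c)=1+\Big|\bigcup_{i\in B(c)}\overline{\mathrm{Pa}}(i)\Big|. \tag{6}$$

**Dropping a sink implies passing.** If $j$ is a sink, then $\mathcal N(h)=C_j$, so (T1) follows from (R1). The value in (6) is always $|\mathrm{Pa}(j)|+2$, which gives (T2).

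**Passing implies dropping a sink.** Let $h$ pass the test. Fact B applies to $\mathcal N(h)$ and gives a node $j$ with $\partial_jL_c\equiv0$ for all $c\in\mathcal N(h)$. By (T1), the differentials of these functions span the same space as $dy_1,\dots,dy_{n-1}$ on a dense set. Hence $\partial_j\psi_l=0$ for $l<n$ on that set, and everywhere by continuity. By Fact A, $h$ drops $j$.

Suppose that $j$ has children, and let $l$ be the last one in a topological order. Since $V_j\not\subseteq V_l$, there is a contrast $c\in C_l\setminus C_j$. The set $B(c)$ contains $j$, and all its members precede $l$. So the union in (6) omits $l$.

Every $C_i$ is a proper subspace of the contrasts, so some contrast $c'$ activates all nodes. Its union in (6) contains that of $c$ and also contains $l$. This contradicts (T2). Hence $j$ is a sink. ∎

The proof also applies to a model with one node, where the last two paragraphs are not needed.

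### A.3 Proof of Lemma 3

The inverse $\phi$ is triangular, and $\partial_i\phi_i$ never vanishes. Changing variables in the conditional law of the $i$-th coordinate given its predecessors gives

$$\hat p_{i,b}(y_i\mid y_{\widehat{\mathrm{Pa}}(i)})=p_{i,b}\big(\phi_i(y)\mid\phi_{\mathrm{Pa}(i)}(y)\big)\,|\partial_i\phi_i(y)|. \tag{7}$$

The last factor is the same for every $b$. It cancels from the likelihood ratios, so

$$\hat\Lambda_i(y_{\widehat{\mathrm{Pa}}(i)})=\Lambda_i\big(\phi_{\mathrm{Pa}(i)}(y)\big).$$

Varying $y_l$ for $l\notin\widehat{\mathrm{Pa}}(i)$ leaves the left side fixed. By (R2), for a dense set of $y$, small such variations leave $\phi_{\mathrm{Pa}(i)}(y)$ fixed. By continuity,

$$\partial_l\phi_j\equiv0\qquad\text{for }j\in\mathrm{Pa}(i),\ l\notin\widehat{\mathrm{Pa}}(i). \tag{8}$$

Since $\partial_j\phi_j\ne0$, we get $\mathrm{Pa}(i)\subseteq\widehat{\mathrm{Pa}}(i)$.

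Now let the graphs be equal, and write $F_{i,b}$ for conditional distribution functions. Integrating (7) gives

$$F_{i,b}(z_i\mid z_{\mathrm{Pa}(i)})=\hat F_{i,b}(y_i\mid y_{\mathrm{Pa}(i)})\quad\text{or}\quad1-\hat F_{i,b}(y_i\mid y_{\mathrm{Pa}(i)}), \tag{9}$$

according to the constant sign of $\partial_i\phi_i$. By (8), $z_{\mathrm{Pa}(i)}$ is a function of $y_{\mathrm{Pa}(i)}$. The left side of (9) is strictly increasing in $z_i$, so $z_i$ is a function of $y_{\overline{\mathrm{Pa}}(i)}$. Applying (8) to each child of $i$ now shows that $\phi_i$ depends only on the coordinates in

$$\overline{\mathrm{Pa}}(i)\cap\bigcap_{l\in\mathrm{Ch}(i)}\mathrm{Pa}(l)=\overline{\mathrm{Sur}}(i).$$

The relation $j\in\overline{\mathrm{Sur}}(i)$ is reflexive and transitive. The matrices supported on it therefore form an algebra, which is closed under inversion. So $\psi$ has this dependence pattern if and only if $\phi$ does.

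For the converse, note that $\mathrm{Pa}(i)$ and $\overline{\mathrm{Pa}}(i)$ each contain the surrounding parents of their members. The right side of (7) thus depends only on $y_{\overline{\mathrm{Pa}}(i)}$, and it defines the required mechanisms. ∎

## B Proofs of the Identifiability Results

### B.1 Proof of Theorem 2

Deleting a sink preserves (3), expansion, and regularity, so Lemma 2 can be applied recursively.

**Part 3.** By Lemma 2, every stage of Step 1 is feasible, removes a current sink, and finds the environments that agree at that node. Label the nodes in reverse order of removal. This is a topological order, and $h^\circ\circ g$ is triangular.

By the change of variables in (7), each $\tau$ in Step 2 gives an equivalent model with the true design and the graph $\mathcal G(\tau)$. Lemma 3 gives $\mathcal G\subseteq\mathcal G(\tau)$, and $\tau=(h^\circ\circ g)^{-1}$ attains equality. So every minimizer has graph $\mathcal G$. By Lemma 3, it recovers the variables up to surrounding.

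**Part 1.** Number the nodes of $\hat{\mathcal M}$ in a topological order. By Lemma 2 for $\hat{\mathcal M}$, its own coordinates pass the sink test at every stage. The test depends only on the observed laws, so $h^\circ=\hat g^{-1}$ is a valid output of Step 1 for $\mathcal M$ too. After relabeling, the designs coincide, the order is topological for both graphs, and $\psi$ is triangular. Apply Lemma 3 in both directions.

**Part 2.** Let $k$ be a sink of $\hat{\mathcal G}$. For $c\in C_k$, the function $\hat L_c$ does not depend on $y_k$, so $\operatorname{ed}(L_c)<n$. Fact B gives a node $j$ with $V_i\subseteq V_k$ for all $i\in\overline{\mathrm{Ch}}(j)$. Expansion forces $\overline{\mathrm{Ch}}(j)=\{k\}$. Thus $k$ is a sink of $\mathcal G$.

By (R1), the differentials $dL_c$, $c\in C_k$, span the same space as $\{dz_l:l\ne k\}$ on a dense set. They annihilate $\partial/\partial y_k$, so $\partial_k\phi_l\equiv0$ for $l\ne k$. By Fact A, $y_{-k}$ is a diffeomorphic function of $z_{-k}$. Delete $k$ from both models and repeat. This yields a common topological order in which $\psi$ is triangular, and Lemma 3 applies. ∎

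### B.2 Proofs of the Corollaries

**Corollary 1.** By Theorem 1, it suffices to examine (2). Taking $S=[n]\setminus\{k\}$ gives

$$|\mathcal E|\ge\dim\sum_jV_j\ge\dim V_k+n-1\ge n+1.$$

If $|\mathcal E|=n+1$, every $V_k$ has dimension two. With two mechanisms per node, $V_i=\operatorname{span}(\mathbf 1,a_i)$. The display then forces $\mathbf 1,a_1,\dots,a_n$ to be linearly independent, and this independence implies (2). This proves parts 1 and 2.

In part 3, $V_i$ is spanned by $\mathbf 1$ and the unit vectors of the environments that target $i$. The observational environment targets no node. Hence $\dim(V_k+\sum_{j\in S}V_j)-\dim V_k$ is the number of environments that target some node of $S$ but not $k$. Apply Hall's marriage theorem. ∎

**Corollary 2.** Use (9) in the given environment. Neither side depends on the parents, so $y_i$ is a diffeomorphic function of $z_i$. ∎

## C Proofs of the Genericity Results

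We first record three properties of the random model (5).

**(P1) Available perturbations.** Let $w'\in C_c^\infty$, and let $\beta(t)$ be a smooth compactly supported probability density. The function $w'-\bar w'\beta/p^\circ$ is smooth and compactly supported, and its conditional mean under $p^\circ$ is zero. Choosing the support of $\beta$ away from given points shows that a centered perturbation can have any prescribed values and gradients at finitely many points.

**(P2) Densities.** By a partition of unity, the translates of the $\zeta_s$ span a $C^1$-dense subspace of $C_c^\infty$. Consider a $C^1$-continuous linear map into a finite-dimensional space that is onto when restricted to $C_c^\infty$. It is then onto on the span of finitely many translates. Conditioning on all other coefficients shows that its value at $w$ has a density.

**(P3) Avoiding zeros.** Let $F(u,\xi)\in\mathbb R^{r+1}$, with $u$ in an open subset of $\mathbb R^r$. Suppose that $F$ and its first partial derivatives are continuous. Then almost surely there is no $u$ at which $F=0$ and the derivatives with respect to the coefficients span $\mathbb R^{r+1}$.

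To prove (P3), fix all but $K$ coefficients. Where the derivatives in these $K$ coefficients span, the zero set is a $C^1$ manifold of dimension $K-1$. Its projection to these coefficients is null. Apply Fubini's theorem and take a union over the countably many finite sets of coefficients. The events involved are projections of $\sigma$-compact sets, so they are measurable.

### C.1 Condition (R1) and Proposition 1

Rado's theorem states that subspaces $U_1,\dots,U_r$ have linearly independent representatives $v_j\in U_j$ if and only if $\dim\sum_{j\in S}U_j\ge|S|$ for every $S$.

Fix an ancestral set $A$, a sink $k$ of $A$, and a rational point $z$. By (P1) and (P2), the gradients $\nabla\log p_{i,b}$ at $z$, for $i\in A$ and $b\ge1$, have a joint density. Consider the columns

$$J_j=\big(\partial_j\log p_A^e(z)\big)_{e\in\mathcal E},\qquad j\in A.$$

We have $J_k\in V_k$. The rank condition at $z$ says that the other columns are independent modulo $V_k$.

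By (2) and Rado's theorem, there are $v_j\in V_j$, $j\in A\setminus\{k\}$, that are independent modulo $V_k$. Write $v_j(e)=v_{j,a_j(e)}$, and subtract a constant so that $v_{j,0}=0$. Put $v_k=0$. Suppose that each $\nabla\log(p_{j,b}/p_{j,0})$ has $j$-th component $v_{j,b}$ and all other components zero. Then $J_j=v_j$ modulo constants.

So some maximal minor, taken modulo $V_k$, is a nonzero polynomial in the gradients. It is nonzero almost surely. Intersecting over $A$, $k$, and rational $z$ proves (R1).

Now let the design be strictly expanding, and let $k$ have a child $l$ in $A$. Rado's theorem applies to the spaces $V_j$, $j\in A\setminus\{k\}$, together with a second copy of $V_l$. Realize the extra representative through the derivatives $\partial_k\log(p_{l,b}/p_{l,0})$. The same argument shows that almost surely all $|A|$ columns are independent modulo $V_k$. The functions $L_c^A$, $c\in C_k$, then cannot all factor through the same $|A|-1$ coordinates. So $k$ is not a sink of any equivalent model on $A$ with the same design.

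The proof of Theorem 2(2) used (R3) only to show that a current sink of $\hat{\mathcal G}$ is a current sink of $\mathcal G$. This is automatic when the graphs are equal, and we have just proved it under strict expansion. Together with (R2), proved next, this gives Proposition 1.

### C.2 Condition (R2)

There is nothing to prove for a root. Otherwise let $r=|\mathrm{Pa}(i)|$, $p=p_{i,0}$, $q=p_{i,1}$, and $R=q/p$.

Apply (P3) to the vector of differences $q(t\mid u)-p(t\mid u)$ at $r+1$ fixed values of $t$. Its coefficient derivatives always span, by (P1) and (P2). So almost surely $q(\cdot\mid u)\ne p(\cdot\mid u)$ for every $u$. Both integrate to one, so $R(\cdot,u)$ is nonconstant and its range contains an interval.

For $\lambda=1,\dots,2r+1$, define

$$\theta_\lambda(u)=\int\frac{pq}{\lambda p+q}\,dt=\int\frac{R}{\lambda+R}\,p\,dt.$$

These numbers are determined by $\Lambda_i(u)$. The first integrand has bounded partial derivatives in $p$ and $q$. By tameness, $\theta_\lambda$ is continuously differentiable in $u$ and in each coefficient. A perturbation $\dot q$ of $q$ has derivative

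$$\int\frac{\lambda}{(\lambda+R)^2}\,\dot q\,dt. \tag{10}$$

Fix $u\ne u'$. Through a compactly supported perturbation of $w$, we can make $\dot q(\cdot\mid u')=0$ while $\dot q(\cdot\mid u)$ is any compactly supported smooth function of integral zero. The constant function and the functions $(\lambda+R)^{-2}$ are linearly independent on any interval of positive $R$. Hence the derivatives (10) fill $\mathbb R^{2r+1}$. By (P2), the coefficient derivatives span this space too.

Apply (P3) to $(\theta_\lambda(u)-\theta_\lambda(u'))_\lambda$ on the $2r$-dimensional set $\{u\ne u'\}$. Almost surely it never vanishes, so $\Lambda_i$ is injective. This completes the proof of Theorem 3(1).

### C.3 Condition (R3)

Let $\omega$ be the standard normal density, and suppose that all base mechanisms equal $\omega(t)$ outside a compact set. Fix $A$, $j$, and $c$. For a large integer $r$, let $z^0=(r,\dots,r)$. Let $z^1$ be obtained by adding $3$ to the $j$-th coordinate of $z^0$. Near these points the base densities cancel from (4), leaving

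$$f_{i,c}=\sum_{b\ge1}\gamma_{i,b}\log(1+w_{i,b}-\bar w_{i,b}).$$

**A pattern that produces peaks.** For each active $i\in A$, choose one $b\ge1$ with $\gamma_{i,b}\ne0$. In $w_{i,b}$, give the translate of $\zeta_1$ centered at $z^0_{\overline{\mathrm{Pa}}(i)}$ the coefficient $\operatorname{sign}\gamma_{i,b}$. If $j\in\overline{\mathrm{Pa}}(i)$, give the translate centered at $z^1_{\overline{\mathrm{Pa}}(i)}$ the opposite coefficient. Set all other coefficients to zero.

Replace each $\bar w_{i,b}$ for the moment by a constant in $[-1/4,1/4]$. Every active $f_{i,c}$ then has a nondegenerate maximum at $z^0$ in its own variables. If $j\in\overline{\mathrm{Pa}}(i)$, it also has a nondegenerate minimum at $z^1$. Adding Hessians shows that $L_c^A$ at $z^0$, and $\Delta_jL_c^A$ at $(z^0,z_j^1)$, have nondegenerate maxima in their active variables.

Nondegenerate maxima persist under small $C^2$ perturbations. So there is a $\delta>0$ such that both maxima exist whenever, on fixed-size neighborhoods of these points,

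- each $w_{i,b}$ is within $\delta$ of the pattern in $C^2$, and
- each $\bar w_{i,b}$ is within $\delta$ in $C^2$ of a constant in $[-1/4,1/4]$.

By translation invariance and compactness, $\delta$ depends on neither $r$ nor the constants.

**The pattern occurs almost surely.** For a root, $\bar w_{i,b}$ is already such a constant. For another node, $\bar w_{i,b}(u)=\int w_{i,b}(t,u)\omega(t)\,dt$ at the relevant parent values. The derivatives of $w_{i,b}$ have deterministic bounds. Hence, for a fixed large $T$, the second requirement holds once $w_{i,b}$ is small in $C^2$ for $|t|\le T$ and these values of $u$. For large $r$, this region is far from the pattern.

Since $\sum_s\|\zeta_s\|_{C^2}<\infty$, both requirements hold when finitely many coefficients lie in prescribed intervals. The number and the lengths of these intervals do not depend on $r$. Along a sufficiently sparse sequence of $r$, these events involve disjoint sets of coefficients and have the same positive probability. Almost surely one of them occurs. There are countably many triples $(A,j,c)$, so (R3) holds almost surely.

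**Such bases are dense.** Take any mechanism $p$ and any compact box $K$. Let $\chi$ be a smooth compactly supported function with values in $[0,1]$ that equals one near $K$. By positivity and compactness, $\int\chi p\,dt\le1-2\delta'$ for all $u$ and some $\delta'>0$. For a second such cutoff $\kappa$, put

$$q=\chi p+(1-\chi)\big(1-(1-\delta')\kappa\big)\omega.$$

If $\kappa=1$ on a large enough box, the second term has mass at most $2\delta'$ whenever $\chi(\cdot,u)\not\equiv0$. So $q$ is positive and has mass at most one for every $u$. It equals $p$ near $K$ and equals $\omega$ outside a compact set. Add $\beta(t)(1-\int q\,dt)$, where $\beta$ is a smooth compactly supported density whose support avoids the $t$-range of $K$. The result is a base of the required kind that equals $p$ near $K$. This proves Theorem 3(2).

### C.4 Residuality

Within the Fréchet space $C^\infty$, positivity is a $G_\delta$ condition, and having mass at most one for every $u$ is a closed condition. Given these, the mass is always one exactly when, for every integer $r\ge1$, some $T$ satisfies

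$$\min_{|u|\le r}\int_{-T}^Tp(t\mid u)\,dt>1-1/r.$$

The mechanisms thus form a $G_\delta$ subset of a Polish space, so they form a Polish space.

The rank condition at a rational point is open. So is the existence of a nondegenerate maximum of any one of the functions in (R3). By Scheffé's lemma, $\Lambda_i(u)$ is weakly continuous jointly in $u$ and the mechanisms. It is therefore an open condition that $\Lambda_i(u)\ne\Lambda_i(u')$ whenever $|u|,|u'|\le r$ and $|u-u'|\ge1/r$.

These countably many open conditions together imply regularity. By C.1–C.3 they hold almost surely for a dense set of bases and every $\varepsilon$. Letting $\varepsilon\to0$ shows that their intersection is dense. The perturbation (5) never changes $p_{i,0}$, so the argument also applies when some of these mechanisms are held at $\omega$. This proves Theorem 3(3). ∎

## D Proof of Theorem 4

We bend the lines along which $z_k$ varies while preserving the marginal law of $Z_S$ in every environment. Nodes outside $S\cup\{k\}$ are isolated, and we leave them unchanged. Let $s=|S|\ge1$, and let $\nu^e$ be the density of $Z_S$ in environment $e$.

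**Step 1: Find a direction that the contrasts in $C_k$ do not see.** The function $\sum_ec_e\log\nu^e$ vanishes when $c\in C_j$ for all $j\in S$. As $c$ ranges over $C_k$, these functions therefore span a space of dimension at most

$$\dim\Big(V_k+\sum_{j\in S}V_j\Big)-\dim V_k\le s-1.$$

The set of $u$ where the $p_{k,b}(\cdot\mid u)$ are linearly independent is open and nonempty. Choose a point of this set where the differentials of the functions above have maximal rank. By the constant rank theorem, there is a chart $(v,\eta)\in(-1,1)^{s-1}\times(-1,1)$ centered there in which none of these functions depends on $\eta$.

From now on, express densities in this chart. For each $b$, choose an environment $e_b$ with $a_k(e_b)=b$. Then

$$\nu^e/\nu^{e_b}\ \text{ depends only on }v\text{ whenever }a_k(e)=b. \tag{11}$$

**Step 2: Move mass without changing the marginals.** Define

$$\mu_b(v,\eta,t)=\nu^{e_b}(v,\eta)\,p_{k,b}(t\mid v,\eta),\qquad Q_b(v,\eta,t)=\int_0^\eta\mu_b(v,\eta',t)\,d\eta'.$$

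The function $Q_0$ is strictly increasing in $\eta$. For small $H$, define $\eta\oplus H$, which also depends on $(v,t)$, by

$$Q_0(v,\eta\oplus H,t)=Q_0(v,\eta,t)+H.$$

By linear independence, there are $\beta_0,\dots,\beta_{m_k}\in C_c^\infty(\mathbb R)$ with

$$\int\frac{\mu_b(0,0,t)}{\mu_0(0,0,t)}\,\beta_{b'}(t)\,dt=\mathbb 1\{b=b'\}.$$

Choose a nonzero $\beta_*\in C_c^\infty(\mathbb R)$ whose support is disjoint from theirs. Put $H=\sigma\beta_*(t)+\sum_b\alpha_b\beta_b(t)$ and

$$\Phi_b(v,\eta,\sigma,\alpha)=\int\big[Q_b(v,\eta\oplus H,t)-Q_b(v,\eta,t)\big]\,dt.$$

The integrand is supported in a fixed compact set of $t$, so $\Phi$ is smooth near the origin. We have $\Phi(v,\eta,0,0)=0$, and $\partial_\alpha\Phi$ is the identity at the origin. The implicit function theorem gives a unique small solution $\alpha(v,\eta,\sigma)$ of $\Phi=0$. It is smooth and vanishes when $\sigma=0$.

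Set $\sigma=\epsilon\chi(v,\eta)$, where $\chi$ is a smooth cutoff supported near the origin with $\chi(0,0)=1$. Then $H$ is a compactly supported function of $(v,\eta,t)$, and it is $O(\epsilon)$ in $C^1$. For small $\epsilon\ne0$, the map

$$\phi(v,\eta,t)=(v,\eta\oplus H,t),$$

extended by the identity, is a diffeomorphism of $\mathbb R^n$.

**Step 3: Build the equivalent model.** The pullback of $\mu_b$ by $\phi$ is $\hat\mu_b=\partial_\eta(Q_b\circ\phi)$. Differentiating the identity $\int(Q_b\circ\phi-Q_b)\,dt=0$ in $\eta$ gives

$$\int\hat\mu_b\,dt=\nu^{e_b}.$$

So $\hat p_{k,b}=\hat\mu_b/\nu^{e_b}$, extended by $p_{k,b}$ outside the chart, is a mechanism. The map $\phi$ preserves $v$. By (11), it therefore pulls $\nu^ep_{k,b}$ back to $\nu^e\hat p_{k,b}$ for every $e$ with $a_k(e)=b$.

Keep all other mechanisms and put $\hat g=g\circ\phi$. This is an equivalent model with the same graph and design.

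The nodes of $S$ have no surrounding parents. If the two models agreed up to surrounding, each $\phi_j$ with $j\in S$ would depend on a single coordinate. That coordinate would be $y_j$, because $\phi$ is the identity on a nonempty open set. But $\phi_S$ depends on $t=y_k$, since $H(0,0,t)$ equals $\epsilon\beta_*(t)$ on the support of $\beta_*$ and vanishes for large $|t|$. So the models do not agree up to surrounding.

Linear independence at some $u$ is an open condition. At a fixed $u$ and $m_k+1$ fixed values of $t$, the values of $p_{k,1},\dots,p_{k,m_k}$ have a joint density, by (P1) and (P2). Together with the positive values of $p_{k,0}$, they form a matrix that is almost surely nonsingular. Tame bases are dense, so the condition is also dense. This proves part 1.

**Step 4: Place both models in a given residual set.** The Kuratowski–Ulam theorem (Kechris, 1995, Theorem 8.41) states that a residual subset of a product of two Polish spaces has residual sections over a residual set of points. We can therefore fix the mechanisms of all nodes other than $k$ so that the section $\mathcal R$ of the given set is residual among the families $(p_{k,b})_b$.

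Take any family that satisfies the hypothesis of part 1, and fix the chart and the functions $\beta_b,\beta_*$ chosen for it. On a small ball around the origin, $\|\partial_\alpha\Phi-I\|\le1/2$ for all families in an open neighborhood $\mathcal U$ of this one. For small $\sigma$, the map $\alpha\mapsto\alpha-\Phi$ is then a contraction of a fixed ball. Its fixed point and all derivatives of that fixed point depend continuously on the family.

After shrinking $\mathcal U$, Steps 2 and 3 thus work throughout $\mathcal U$ with one cutoff $\chi$ and all sufficiently small $|\epsilon|$. They define a map $\Theta_\epsilon:(p_{k,b})\mapsto(\hat p_{k,b})$ that is jointly continuous in $\epsilon$ and the family, and $\Theta_0$ is the identity.

We claim that $\Theta_{-\epsilon}$ undoes $\Theta_\epsilon$ whenever both families lie in $\mathcal U$. For the new family, $\hat Q_b$ equals $Q_b\circ\phi$ up to a function of $(v,t)$. Its displacement by $-H$ therefore sends $(v,\eta,t)$ to the point $(v,\eta'',t)$ with

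$$Q_0\big(\phi(v,\eta'',t)\big)=Q_0\big(\phi(v,\eta,t)\big)-H=Q_0(v,\eta,t).$$

This point is $\phi^{-1}(v,\eta,t)$. It follows that

$$\hat\Phi(v,\eta,-\sigma,-\alpha)=-\Phi(v,\eta,\sigma,\alpha)=0.$$

By uniqueness of the small solution, the construction with $-\epsilon$ uses $\phi^{-1}$. This proves the claim.

Hence $\Theta_\epsilon$ is a homeomorphism between the open sets $\mathcal U\cap\Theta_\epsilon^{-1}(\mathcal U)$ and $\mathcal U\cap\Theta_{-\epsilon}^{-1}(\mathcal U)$, which are nonempty for small $\epsilon\neq0$. Both $\mathcal R$ and $\Theta_\epsilon^{-1}(\mathcal R)$ are residual in the first set. By Baire's theorem they have a common point. This family and its image both lie in $\mathcal R$, and by Step 3 they give equivalent models that do not agree up to surrounding. This proves part 2 and completes the proof of Theorem 1. ∎
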